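# Order-Optimal V2I-Assisted Platooning with Relative Sensing: A Matching Criterion for Delay, Rate and Handover

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the smallest worst-case spacing error that roadside infrastructure can provide to a platoon. The vehicles are double integrators with disturbances bounded by $\delta$. They sense only inter-vehicle gaps and can relay unlimited data with delay $\tau$ per hop. Roadside units (RSUs) observe the whole platoon and send bits on an arbitrary schedule fixed in advance. Let $r^*$ be the least $r$ such that, in every time slot of length $r\tau$, each block of $4r$ vehicles can be matched to a fresh bit of its own. No deterministic controller guarantees an error below $\delta\tau^2(r^*-1)/2$. For $0<\varepsilon\le1$, an explicit controller guarantees $O(\delta\tau^2r^*/\varepsilon)$ with inputs bounded by $(2+\varepsilon)\delta$ and sensor errors up to $\delta\tau^2$. For $M$ followers and one RSU of fixed rate and latency, the optimal error grows as $M^2$ with vehicle-to-infrastructure (V2I) links alone, as $M$ with neighbor links alone, and as $\sqrt M$ with both. The costs of coverage holes and handover outages are also derived. With unlimited rate, ideal sensors and actuators, and a latency $D$ that is a multiple of $\tau$, the optimal worst-case error averaged over the gaps tends to exactly $\delta\tau D$ as $M\to\infty$.

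## I. Introduction

A platoon that keeps constant gaps using relative measurements tends to amplify disturbances. This is well understood for linear controllers [2], [3]. Farnam and Sarlette [4] showed, in discrete time, that the peak spacing error grows at least linearly in the platoon size for every homogeneous nonlinear controller with local communication. They left fully heterogeneous controllers open.

Infrastructure offers a way around this obstacle. Wang, Duan, Lai, Mu and Li [1] placed the controller at an RSU and found gain regions for plant and string stability under a common delay. They then asked how coverage relates to platoon size, how radio resources should be allocated, and how handover should be managed. They noted that a general answer is difficult, and treated a massive MIMO system with a prescribed rate threshold. That threshold is an input to their analysis, so the service that the control task needs remains undetermined.

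Related studies examine particular controllers under delayed or unreliable links [5]–[8]. Recent work handles input limits by using absolute velocity and speed-dependent gaps [9]. Data-rate theorems [10], [11] cover all controllers, but concern stabilization or set invariance and do not describe how spacing errors scale along a delayed chain. To our knowledge, no earlier result gives matching bounds on the spacing error for a general V2I deployment.

The main contributions are as follows. They hold in the model of Section II, with relative sensing, unlimited neighbor bandwidth, and a fully informed infrastructure whose downlink schedule is fixed.

- **A Criterion for Every Deployment:** One integer $r^*$, defined by bipartite matchings, determines the optimal spacing error up to constant factors whenever $r^*\ge2$. The lower bound covers nonlinear, time-varying and heterogeneous controllers and all encoders.
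- **A One-Bit Design with Bounded Inputs:** The optimal order is attained when the RSUs send only signs. Any input limit above $2\delta$ suffices, whereas no limit below $2\delta$ keeps the errors bounded.
- **The Exact Cost of Latency:** With unlimited rate and ideal sensors and actuators, a latency $D=K\tau$ costs $\delta\tau D$ per gap in a long platoon. Linear control is asymptotically optimal.
- **Rate, Coverage and Handover:** For periodically placed RSUs, one formula gives the order of the optimal error. It includes a square-root law in the number of vehicles per unit of rate.

The proofs build on several earlier ideas. The lower bounds combine finite propagation speed, as used in [4], with the message counting of data-rate theory and Hall's theorem [12]. The profile $d\log(n/d)$ and the priority given to nearby discrepancies are inspired by gradient clock synchronization [13]–[15]. The first-contact argument follows the modulus-of-continuity method of [16]. A switching rule based on these ideas alone gives a bound with an extra logarithm, which we remove with a multiscale filter.

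Section II describes the model and the control law. Section III states the main theorems, and Section IV applies them to radio resources and handover. Section V gives numerical values and Section VI concludes.

## II. System Descriptions

The platoon has a leader $0$ and followers $1,\dots,M$. As in [1], the targeted velocity is $v_o$ and the desired inter-vehicle distance is the constant $d_o=hv_o+l$. Let $x_i(t)$ be the deviation of vehicle $i$ from its nominal position $v_ot-id_o$. Then
$$\ddot x_i=u_i+w_i,\qquad |w_i|\le\delta,\qquad u_0=0, \tag{1}$$
and the spacing error is $e_i=x_i-x_{i-1}$. All signals are measurable and vanish for $t\le0$.

**Neighbor links.** Gap $k$ is read as $y_k=e_k+\zeta_k$, where $|\zeta_k|\le\nu$. At time $t$, vehicle $i$ knows $y_k(t')$ for all
$$t'\le t-\tau\max\{|i-k|,\,|i-k+1|\}. \tag{2}$$
Thus a vehicle reads its two adjacent gaps with delay $\tau$, and each further hop adds $\tau$.

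**Infrastructure.** A *deployment* is a family of one-bit packets, finitely many of which are generated in any bounded time interval. Packet $\pi$ has a generation time $g_\pi$ and a reception time $t_{\pi,j}\in(g_\pi,\infty]$ at each vehicle $j$. These times are fixed in advance. The value of $\pi$ may be any function of all disturbances and reading errors up to time $g_\pi$. Vehicle $i$ knows this value at time $t$ if $t_{\pi,j}+|i-j|\tau\le t$ for some $j$. The model includes broadcast, unicast, unequal latencies, coverage holes and handover outages.

A *policy* consists of the packet encoders and, for each follower, a deterministic map from its knowledge at time $t$ to $u_i(t)$. The resulting inputs must be locally integrable. Vehicle $i$ knows at time $t$ everything that vehicle $j$ knew at time $t-|i-j|\tau$. It can therefore repeat the computations of $j$, so every protocol on the neighbor links is covered.

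For a policy, let $G_i$ be the supremum of $|e_i(t)|$ over time, disturbances and reading errors. Define
$$G^*=\inf\ \max_{1\le i\le M}G_i,$$
where the infimum is over policies with $|u_i|\le\bar u$. In this paper, string stability means that $\max_iG_i$ is bounded independently of $M$.

**Definition 1.** Let $r\ge1$ be an integer and $T=r\tau$. Starting from the tail, divide the followers into $\lfloor M/(4r)\rfloor$ *blocks* of $4r$ consecutive vehicles. Fewer than $4r$ followers remain next to the leader. Divide time into *slots* $((m-1)T,mT]$, $m\ge1$.

A packet *serves* a block in a slot if it is generated in that slot and received by some vehicle of the block within the same slot. The integer $r$ is *feasible* if, in every slot, the blocks can be assigned distinct packets that serve them. The *service scale* $r^*$ is the least feasible $r$. Note that $r^*\le\lfloor M/4\rfloor+1$.

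**Control law.** Fix a feasible $r$, its packet assignments, and $\varepsilon\in(0,1]$. Set
$$a=16\delta\tau,\quad b=\Big(2+\frac\varepsilon2\Big)\delta,\quad n=32r,\quad \Theta=\frac{128n\tau}{\varepsilon},\quad \psi(d)=ad\log_2\frac{4n}{d}.$$
Follower $i$ applies
$$u_i=U_i+\ddot c_i, \tag{3}$$
where $U_i$ is a switching term and $c_i$ is a position correction. Define
$$\xi_i=x_i-x_0-c_i,\qquad \sigma_i=\dot\xi_i+\xi_i/\Theta,$$
and their measured versions
$$\hat\xi_i=\sum_{k=1}^iy_k-c_i,\qquad \hat\sigma_i(t)=\frac{\hat\xi_i(t)-\hat\xi_i(t-\tau)}{\tau}+\frac{\hat\xi_i(t)}{\Theta}.$$
All four are zero for $i\le0$. We take $\operatorname{sgn}0=1$. The law has three parts.

1. *RSU rule.* The packet $\pi$ assigned to a block carries $\operatorname{sgn}\sigma_j(g_\pi)$, where $j$ is the first vehicle of the block. Let $\beta_i(t)$ be the value assigned to the block of $i$ in slot $\lfloor t/T\rfloor-4$. If there is no such slot or block, let $\beta_i(t)=1$.

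2. *Switching term.* For each vehicle $j$ at distance $\ell=|i-j|\in[1,n]$, let
$$\Delta_{ij}(t)=(\hat\sigma_j-\hat\sigma_i)(t-\ell\tau).$$
Vehicle $j$ *raises an alarm* at $i$ if $|\Delta_{ij}(t)|\ge\psi(\ell)-a\ell$. If there is an alarm, take the nearest such $j$, with the smaller index in a tie, and set $U_i=b\operatorname{sgn}\Delta_{ij}$. Otherwise set $U_i=-b\beta_i$.

3. *Correction.* Let $(P_kf)_i=\frac1k\sum_{m=0}^{k-1}f_{i-m}$ and $Q_k=P_k-P_{2k}$. Let $\Phi_k$ be convolution in time with the symmetric triangular probability density on $[S_k,3S_k]$, where $S_k=10\Theta\sqrt{k/n}$. With $\mathcal K=\{1,2,4,\dots\}\cap[1,n]$, set
$$c=-\sum_{k\in\mathcal K}\Phi_kQ_k\hat\xi. \tag{4}$$

**Remark 1:** This law is a policy. A packet crosses its block in less than $4T$, and $\Delta_{ij}$ uses only data from within $\ell$ hops. Also, $(Q_k\hat\xi)_i$ involves only differences within $2k$ hops of $i$, while $S_k\ge2k\tau$. The delays define the closed loop uniquely, step by step.

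## III. Stability Analysis

### A. String Stability under an Arbitrary Deployment

**Theorem 1.** *The following hold for every $M$ and every deployment.*

*(a) For all $\bar u$ and $\nu$, every infeasible $r$ gives $G^*\ge\delta\tau^2r/2$. In particular,*
$$G^*\ge\tfrac12\delta\tau^2(r^*-1).$$

*(b) If $\bar u\ge(2+\varepsilon)\delta$ with $0<\varepsilon\le1$, and $\nu\le\delta\tau^2$, then the law (3) gives*
$$G^*\le C\delta\tau^2r^*/\varepsilon,$$
*where $C$ is an absolute constant.*

*(c) If $\bar u=\infty$ and $\nu=0$, then $G^*\le80\,\delta\tau^2r^*$.*

*Proof.* See Appendices A, B and D.

**Remark 2:** Under the assumptions of (b), a family of deployments indexed by $M$ permits string stability if and only if $r^*$ is bounded. The bounds match up to constants when $r^*\ge2$. This holds, for example, if $M\ge4$ and every packet takes at least $\tau$ to arrive. The input threshold is sharp: if $\bar u<2\delta$, then $w_0=\delta$ and $w_1=-\delta$ make $e_1$ diverge.

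**Remark 3:** The proof of (b) gives $C=6\times10^7$, so (b) establishes an order of growth and is not a tuning rule. The law (3) keeps the errors bounded but need not drive them to zero. Its proof tolerates uplink and backhaul delay, since the signs may be computed from states up to $30T$ old.

### B. Exact Cost of Latency

When the rate is unlimited, the constant can be found exactly. We consider the mean of the $G_i$, which determines the total road length needed for safety margins.

**Theorem 2.** *Let $D=K\tau$ with $K\ge1$ an integer, and let $M\ge2K$, $\bar u=\infty$ and $\nu=0$.*

*(a) If all information delivered by the infrastructure is at least $D$ old, then every policy satisfies*
$$\frac1M\sum_{i=1}^MG_i\ge\delta\tau D\Big(1-\frac{2K}M\Big).$$

*(b) Suppose that every vehicle is told the entire disturbance history with latency $D$. For each $\eta>0$, a linear policy achieves $G_i\le\delta\tau D+\eta$ for $i\ge K$, and $G_i\le2\delta\tau D+\eta$ for $i<K$.*

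*In the setting of (b), the optimal mean therefore tends to $\delta\tau D$ as $M\to\infty$.*

*Proof.* See Appendix C.

**Remark 4:** Suppose that vehicles act on RSU messages alone, as in [1]. Opposite disturbances on two neighbors then go unanswered for a time $D$. Comparing the two choices of sign gives $G_i\ge\delta D^2$ at any rate. Neighbor links change the cost of latency from quadratic to linear.

## IV. Radio Resources and Handover

In this section, $M\ge4$, $D\ge\tau$, and the assumptions of Theorem 1(b) hold. The symbol $\asymp$ denotes equality up to factors depending only on $\varepsilon$. An RSU of rate $R$ and latency $D$ generates a packet at each positive multiple of $1/R$. The packet is received $D$ later by all vehicles whose nominal positions are then in its coverage.

**Corollary 1.** *Let one RSU cover the whole road. Then $r^*$ is the least $r$ with $\lfloor M/(4r)\rfloor\le R\max\{r\tau-D,0\}$, and*
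$$G^*\asymp\begin{cases}\delta\,(D+M/R)^2&\text{if vehicles use only the packets},\\ \delta\tau^2M&\text{if they use only the neighbor links},\\ \delta\tau\min\big\{M\tau,\ D+\sqrt{\tau M/R}\big\}&\text{if they use both}.\end{cases}$$

Next, let RSU $k\in\mathbb Z$ cover the road interval $[kL,(k+1)L-L_h)$. Here $L$ is the inter-site distance and $L_h\ge0$ is the length of each coverage hole.

**Corollary 2.** *Suppose that $L-L_h\ge d_o$, $0<v_o\tau\le d_o$ and $R\tau\ge1$. With $M_c=\min\{M,L/d_o\}$,*
$$G^*\asymp\delta\tau\min\Big\{M\tau,\ D+\frac{\tau L_h}{d_o}+\sqrt{\frac{\tau M_c}{R}}\Big\}. \tag{5}$$

*Proof.* See Appendix E for both corollaries.

**Remark 5:** Within this model, the three questions of [1] have the following answers.

- *Coverage.* The platoon need not fit inside one coverage zone, and the zones need not overlap. The error (5) is bounded in $M$.
- *Resource allocation.* Any matching at scale $r^*$ is an order-optimal allocation of bits. Once $R$ is of order $\tau M_c/D^2$, further rate improves (5) by at most a constant factor.
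- *Handover.* An outage of duration $H$, suffered by each vehicle as it enters a zone, adds $v_oH$ to $L_h$. It contributes $\delta\tau H\,(v_o\tau/d_o)$ to (5). If the whole platoon is instead cut off at once, every $r\le\min\{M/4,H/(2\tau)\}$ is infeasible. For a long platoon with $H\ge2\tau$, the error is then at least of order $\delta\tau H$.

## V. Numerical Results

The values below are evaluations of the formulas, not simulations. Table I uses $\delta=1$ m/s², $\tau=20$ ms and the three latencies simulated in [1]. It assumes unlimited rate and ideal sensors and actuators.

**Table I: Mean worst-case spacing error in a long platoon**

| $D$ | V2I alone (lower bound) | V2I and neighbor links (exact limit) |
|---|---|---|
| 0.1 s | 10 mm | 2 mm |
| 0.2 s | 40 mm | 4 mm |
| 0.3 s | 90 mm | 6 mm |

For $v_o=24$ m/s and $d_o=6.5$ m, a one-second outage per vehicle adds about $0.07$ s to the term $\tau L_h/d_o$ in (5). This is smaller than each latency in the table.

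## VI. Conclusions

For a platoon with relative sensing and delayed neighbor links, the value of a fixed V2I schedule is governed by its service scale. Each block of vehicles needs one fresh bit of its own per slot. That bit suffices for the optimal order of spacing error, even with nearly minimal actuation. The criterion gives the costs of rate, latency, coverage holes and handover. Sharp constants at finite rate, limited neighbor bandwidth and state-dependent schedules remain open.

## Appendix A: Proof of Theorem 1(a)

Take all reading errors to be zero. The *cone* of $(p,t_1)$ is the set of pairs $(j,t)$ with $t\le t_1-|j-p|\tau$.

**Lemma 1.** *Consider two runs of one policy such that $w_j(t)-\tilde w_j(t)=\gamma(t)$ almost everywhere on the cone of $(p,t_1)$. Suppose that all infrastructure data known to $p$ at time $t_1$ agree in the two runs. Then*
$$x_p(t_1)-\tilde x_p(t_1)=\int_0^{t_1}(t_1-t)\gamma(t)\,dt.$$

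*Proof.* We show that $u_j(t)=\tilde u_j(t)$ on the cone, by induction on $\lceil t/\tau\rceil$. This is clear for $t\le0$.

Let $(j,t)$ lie in the cone. The infrastructure data known to $j$ at $t$ are known to $p$ at $t_1$, so they agree. If $j$ knows $y_k(t')$, then (2) shows that $t'\le t-\tau$ and that $(k-1,t')$ and $(k,t')$ both lie in the cone. The inputs of these two vehicles agree up to $t'$ by induction, and $\gamma$ cancels in $e_k$. Hence $j$ has the same knowledge in both runs and applies the same input. Integrating (1) gives the claim. ∎

Let $r$ be infeasible. Hall's theorem [12] states that finitely many sets have distinct representatives if every subfamily has a union at least as large as the subfamily. Hence there are a slot $(t_0,t_1]$ and a set $\mathcal A$ of blocks such that fewer than $|\mathcal A|$ packets serve a block of $\mathcal A$ in that slot.

Give each block of $\mathcal A$ a sign. During the slot, apply $\delta$ times that sign to the front half of the block, and the opposite disturbance to its rear half. All other disturbances are zero. There are $2^{|\mathcal A|}$ sign vectors, so two of them give the same values to all packets serving $\mathcal A$.

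Choose a block $\{i_0+1,\dots,i_0+4r\}$ on which these two vectors differ. Let $p=i_0+r$ and $q=i_0+3r$. After time $t_0$, the cone of $(p,t_1)$ lies in the front half and the cone of $(q,t_1)$ lies in the rear half. A packet known to $p$ or $q$ at $t_1$ was either generated by time $t_0$ or serves this block. In both cases its value agrees in the two runs.

By Lemma 1, $x_p(t_1)$ and $x_q(t_1)$ each change by $\delta T^2$ between the runs, in opposite directions. In each run, $|x_q-x_p|\le2r\max_iG_i$. Therefore $2\delta T^2\le4r\max_iG_i$, which gives $\max_iG_i\ge\delta\tau^2r/2$. ∎

## Appendix B: Proof of Theorem 1(b)

The function $\psi$ is concave, increases on $(0,n]$, and satisfies
$$\psi(2\ell)=2\psi(\ell)-2a\ell,\qquad \psi(\ell)\ge2a\ell\ \ (\ell\le n),\qquad \psi\ge2an\ \text{ on }[n,2n]. \tag{B.1}$$
Variation of constants shows that, if $f(0)=0$, then on any interval $[0,t]$,
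$$|\dot f+f/\Theta|\le B\quad\Longrightarrow\quad|f|\le\Theta B,\ \ |\dot f|\le2B. \tag{B.2}$$
Write $\hat\xi=\xi+Z$, so that $|Z_i-Z_j|\le|i-j|\delta\tau^2$.

**Lemma 2.** *At all times,*
$$|\sigma_p|<an,\qquad |\sigma_p-\sigma_q|<\psi(|p-q|)\quad\text{for }1\le|p-q|\le n. \tag{B.3}$$

*Proof.* The $\sigma_i$ are continuous and start at zero. Suppose that (B.3) first fails at $t^*$. Its non-strict form holds up to $t^*$, so (B.2) gives $|\dot\xi_i|/\Theta\le2an/\Theta=\varepsilon\delta/4$. For a follower,
$$\dot\sigma_i=U_i+w_i-w_0+\dot\xi_i/\Theta,\qquad |U_i|=b>2\delta+\varepsilon\delta/4.$$
Thus, almost everywhere on $(0,t^*)$, $\dot\sigma_i$ is nonzero and has the sign of $U_i$. Moreover,
$$|\dot\sigma_i|\le5\delta,\qquad|\ddot\xi_i-\ddot\xi_j|\le7\delta,\qquad|\dot\sigma_i-\dot\sigma_j|\le8\delta. \tag{B.4}$$

Let $\ell=|i-j|$. The estimate $\Delta_{ij}(t)$ differs from $(\sigma_j-\sigma_i)(t)$ by at most $8\delta\tau\ell$ from the delay, $3.5\delta\tau$ from the difference quotient, and $3\delta\tau\ell$ from $Z$. These sum to less than $15\delta\tau\ell$. Hence, on $J=(\max\{0,t^*-\tau/8\},t^*)$,
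$$|\Delta_{ij}(t)-(\sigma_j-\sigma_i)(t^*)|<a\ell. \tag{B.5}$$
Below, $\sigma$ without an argument is evaluated at $t^*$.

*Case 1: $\sigma_p-\sigma_q=\psi(d)$ with $d=|p-q|\le n$.* Suppose that $p\ne0$, and let $t\in J$. By (B.5), $q$ raises an alarm at $p$. The selected alarm $j$ therefore has distance $\ell\le d$. If $\Delta_{pj}(t)>0$, then (B.5), (B.1) and concavity give
$$\sigma_j-\sigma_p>\psi(\ell)-2a\ell=\psi(2\ell)-\psi(\ell)\ge\psi(d+\ell)-\psi(d).$$
So $\sigma_j-\sigma_q>\psi(d+\ell)$, although $|j-q|\le d+\ell\le2n$. If $d+\ell\le n$, this contradicts the non-strict pair bound. If $d+\ell>n$, it contradicts $|\sigma_j|,|\sigma_q|\le an$.

Hence $U_p=-b$ on $J$. By symmetry, $U_q=b$ on $J$ if $q\ne0$. Since $\sigma_0\equiv0$, the difference $\sigma_p-\sigma_q$ strictly decreases on $J$ in every case. It then exceeded $\psi(d)$ before $t^*$, a contradiction.

*Case 2: $\sigma_p=an$.* The case $\sigma_p=-an$ is symmetric. Since $\sigma_j\le\sigma_p$ for all $j$, (B.5) and (B.1) give $\Delta_{pj}<a\ell\le\psi(\ell)-a\ell$ on $J$. Every alarm at $p$ therefore has $\Delta_{pj}<0$.

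Vehicle $p$ belongs to a block, because otherwise $\sigma_p=\sigma_p-\sigma_0\le\psi(4r)=20ar<an$. For $t\in J$, we have $\beta_p(t)=\operatorname{sgn}\sigma_j(t')$ with $|j-p|<4r$ and $t^*-7T\le t'\le t^*$. Before the first usable slot, take $t'=0$. By (B.4),
$$\sigma_j(t')\ge32ar-20ar-35\delta T=(192-35)\delta T>0.$$
The bound stays positive if $t'$ is a further $30T$ earlier. Thus $U_p=-b$ on $J$, with or without an alarm. So $\sigma_p$ decreases on $J$, again a contradiction. ∎

Let $(\nabla f)_i=f_i-f_{i-1}$. We have
$$(Q_kf)_i=\frac1{2k}\sum_{m=0}^{k-1}(f_{i-m}-f_{i-m-k}),\qquad(\nabla Q_kf)_i=\frac{f_i-2f_{i-k}+f_{i-2k}}{2k}.$$
Lemma 2 and (B.2) give $|\xi_i|\le\Theta an$ and $|\dot\xi_i-\dot\xi_{i-k}|\le2\psi(k)$ for $k\le n$. Hence
$$|Q_k\dot\xi|\le\psi(k),\quad|\nabla Q_k\dot\xi|\le\frac{2\psi(k)}k,\quad|Q_kZ|\le\frac{k\delta\tau^2}2,\quad|\nabla Q_kZ|\le\delta\tau^2. \tag{B.6}$$
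Also $|\mathcal K|\le n$, and
$$\sum_{k\in\mathcal K}\sqrt{\frac kn}\,\log_2\frac{4n}k\le\sum_{j\ge0}(j+3)2^{-j/2}<19. \tag{B.7}$$

*Input bound.* The second derivative of $\Phi_kf$ is
$$S_k^{-2}\big[f(t-S_k)-2f(t-2S_k)+f(t-3S_k)\big].$$
By (B.6) and (B.7),
$$|\ddot c_i|\le\sum_{k\in\mathcal K}\Big(\frac{2\psi(k)}{S_k}+\frac{2k\delta\tau^2}{S_k^2}\Big)\le\frac{19\varepsilon\delta}{40}+\frac\delta{50}\Big(\frac{n\tau}\Theta\Big)^2\le\frac{\varepsilon\delta}2.$$
Therefore $|u_i|\le(2+\varepsilon)\delta$.

*Spacing bound.* Let $N=2\max\mathcal K>n$. The identity operator equals $P_N+\sum_{k\in\mathcal K}Q_k$, so (4) gives
$$e=\nabla(\xi+c)=\nabla P_N\xi+\sum_{k\in\mathcal K}(1-\Phi_k)\nabla Q_k\xi-\sum_{k\in\mathcal K}\Phi_k\nabla Q_kZ.$$
The first term is $(\xi_i-\xi_{i-N})/N$, which has magnitude at most $2a\Theta$. The kernel of $\Phi_k$ has mean $2S_k$, so $|(1-\Phi_k)f|\le2S_k\sup|\dot f|$. The second term is therefore at most $\sum_k4S_k\psi(k)/k\le760a\Theta$. The third is at most $n\delta\tau^2\le a\Theta$. Altogether,
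$$|e_i|\le763\,a\Theta=763\cdot2^{16}\,\delta\tau^2r/\varepsilon.$$
Taking $r=r^*$ completes the proof. ∎

## Appendix C: Proof of Theorem 2

*Part (a).* Up to time $D$, the infrastructure data do not depend on the disturbances. For $0\le k<K$, let $I_k=(D-(k+1)\tau,\,D-k\tau)$. Inside $\{1,\dots,M-K\}$, choose $N_k=\lfloor(M-K)/(2k+1)\rfloor$ disjoint sets of $2k+1$ consecutive vehicles. Call them $k$-tiles.

For $0\le i\le M$, define a disturbance $w^i$ as follows. During $I_k$, it equals $-\delta$ on the $k$-tiles whose center is at most $i$, and $+\delta$ on the other $k$-tiles. It vanishes elsewhere. Put
$$X_i(w)=\tfrac12\big[x_i(D;w)-x_i(D;-w)\big].$$
Then $|X_i(w)-X_{i-1}(w)|\le G_i$.

During $I_k$, the cone of $(i,D)$ consists of the vehicles with $|j-i|\le k$. There, $w^{i-1}-w^i$ equals $2\delta$ if $i$ is the center of a $k$-tile, and zero otherwise. Since $\int_{I_k}(D-t)\,dt=(2k+1)\tau^2/2$, Lemma 1 gives
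$$X_i(w^{i-1})-X_i(w^i)=\delta\tau^2\sum_{k:\ i\text{ is the center of a }k\text{-tile}}(2k+1). \tag{C.1}$$
The leader is undisturbed, so $X_0(w^0)=0$. The disturbance $w^M$ vanishes on the cone of $(M,D)$, so $X_M(w^M)=0$. Summing (C.1) and regrouping yields
$$\sum_{i=1}^MG_i\ge\sum_{i=1}^M\big[X_i(w^{i-1})-X_{i-1}(w^{i-1})\big]=\delta\tau^2\sum_{k=0}^{K-1}(2k+1)N_k.$$
Since $(2k+1)N_k\ge M-K-2k$, the right side is at least $\delta\tau^2K(M-2K)$.

*Part (b).* Extend any sequence $f_0,\dots,f_M$ by $f_j=f_M$ for $j>M$, and then by $f_{-j}=2f_0-f_j$. Let $\bar f_{i,k}$ be its average over $|j-i|\le k$. Then $\bar w_{i,k}$ combines disturbances within $k$ hops of $i$, with weights summing to one. Moreover, $\bar w_{0,k}=w_0$, and
$$|\bar w_{i,k}-\bar w_{i-1,k}|=\frac{|w_{i+k}-w_{i-k-1}|}{2k+1}\le\begin{cases}2\delta/(2k+1),&i>k,\\4\delta/(2k+1),&i\le k.\end{cases} \tag{C.2}$$
Consider the response
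$$x_i(t)=\sum_{k=0}^{K-1}\int_{k\tau}^{(k+1)\tau}s\,\bar w_{i,k}(t-s)\,ds+\int_{K\tau}^\infty s\,w_0(t-s)\,ds. \tag{C.3}$$
For $i=0$, this is the motion of the leader. By (C.2), each $k$ contributes at most $\delta\tau^2$ to $|e_i|$ if $i>k$, and at most $2\delta\tau^2$ otherwise. These are the required bounds.

It remains to realize (C.3). Let $W_i(t)=\int_0^\infty s\,w_i(t-s)\,ds$. The kernel of $x_i-W_i$ vanishes for lags $s<\tau$. At a lag $s<K\tau$, it uses only differences $w_j-w_i$ with $|j-i|\tau\le s$. Vehicle $i$ recovers these from the exact readings and the inputs that it can recompute. At larger lags, it uses the infrastructure data.

Replace each jump of the weights at a lag $k\tau$ by a smooth interpolation over $[k\tau,k\tau+\vartheta]$. The function $x_i-W_i$ is then twice differentiable, and its second derivative is an input computed from the same data. The error bounds change by $O(\vartheta)$. Take $\vartheta$ small. ∎

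## Appendix D: Proof of Theorem 1(c)

Let $r=r^*$, $T=r\tau$, $K=7r$ and $f_j=W_j-W_0$, so that $|\ddot f_j|\le2\delta$. We first build an estimate of $f_j$ shared by all vehicles within $K$ hops of $j$.

For a block with first vehicle $j_0$, let $z_m$ be $f_{j_0}(3mT)/(9\delta T^2)$ rounded to the nearest integer, with halves rounded up. Then $|z_m-2z_{m-1}+z_{m-2}|<4$. This integer takes at most seven values. The three packets assigned to the block during $(3mT,3(m+1)T]$ therefore convey $z_m$.

Let $j$ belong to the block. A vehicle within $K$ hops of $j$ is within $11r$ hops of the entire block. By time $3mT+14T$, it knows $z_m$ and $(W_j-W_{j_0})(3mT)$. All such vehicles thus share a sample of $f_j(3mT)$ with error at most $4.5\delta T^2$. If $j$ belongs to no block, they know $f_j(3mT)$ exactly by that time through the neighbor links.

Let $F_j(t)$ be the linear extrapolation of the last two samples with $3mT+14T\le t$, and let $F_0=0$. The extrapolation horizon is at most $17T$, so
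$$|f_j-F_j|\le\delta(17T)(20T)+4.5\delta T^2\Big(1+\frac{34}3\Big)<396\,\delta T^2.$$

In (C.3), replace $w_0$ in the last integral by $\bar w_{i,K}$, and subtract $\bar F_{i,K}(t)$. Then $x_i-W_i$ uses only data known to vehicle $i$, and
$$x_i-x_0=\sum_{k=0}^{K-1}\int_{k\tau}^{(k+1)\tau}s\,(\bar w_{i,k}-\bar w_{i,K})(t-s)\,ds+\overline{(f-F)}_{i,K}.$$
By (C.2), the sum contributes at most $3\delta\tau^2K$ to $|e_i|$. The last term contributes at most $2\cdot396\,\delta T^2/(2K+1)$. The total is below $78\,\delta\tau^2r$.

Smooth the kernel as in Appendix C, and pass from each extrapolant to the next by a smooth convex interpolation over a time $\vartheta$. This produces a policy, and for small $\vartheta$ its error is at most $80\,\delta\tau^2r$. ∎

## Appendix E: Proofs of Corollaries 1 and 2

In both corollaries, $M\ge4$ and $D\ge\tau$ imply $r^*\ge2$. With neighbor links available, Theorem 1 therefore gives $G^*\asymp\delta\tau^2r^*$.

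*Corollary 1.* In every slot, at least $\lfloor R\max\{T-D,0\}\rfloor$ packets serve all blocks, and the first slot has exactly this many. This proves the formula for $r^*$. A feasible $r\le M/4$ satisfies $r\tau>D$ and $M/(8r)\le Rr\tau$. Conversely, $r$ is feasible if $r\tau\ge2D$ and $r^2\ge M/(2R\tau)$. This proves the third case. Without packets, $r^*=\lfloor M/4\rfloor+1$, which proves the second.

For the first case, form $m=\lfloor M/2\rfloor$ disjoint pairs of adjacent followers. Apply the constant disturbances $\pm(\delta,-\delta)$ to each pair. Before time $D+m/R$, fewer than $m$ packets arrive, so two sign vectors produce the same inputs. At each such time $t$, some gap differs between these runs by $2\delta t^2$. Hence $G^*\ge\delta(D+m/R)^2$.

For the matching upper bound, put $A=D+M/R$, $c=0$ and $\Theta=48A/\varepsilon$. Send $\operatorname{sgn}\sigma_i$ for the followers in rotation. Let $u_i$ be $-b$ times the latest sign for $i$, initially $\operatorname{sgn}\sigma_i(0)$. That sign is at most $A$ old.

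While $|\sigma_i|\le6\delta A$, the calculation in Lemma 2 shows that $|\dot\sigma_i|\le5\delta$ and that $\dot\sigma_i$ has the sign of $u_i$. If $|\sigma_i|$ first reached $6\delta A$ at $t^*$, its sign would be constant on $(t^*-1.2A,t^*]$. Then $|\sigma_i|$ would be decreasing just before $t^*$, which is impossible. By (B.2), $|e_i|\le12\delta A\Theta=576\,\delta A^2/\varepsilon$. ∎

*Corollary 2.* Suppose first that
$$r\ge\max\Big\{16,\ \frac{2D}\tau,\ \frac{L_h}{d_o},\ 2\sqrt{\frac{M_c}{R\tau}}\Big\}.$$
A block spans $(4r-1)d_o$ and moves at most $rd_o$ in a slot. Some road interval of length $2rd_o>L_h+2d_o$ thus stays within its span throughout the slot. This interval either contains a whole coverage zone, or meets at most two zones and one hole. In both cases it contains a half-open piece of length $d_o$ of a single zone. That piece always contains a vehicle of the block. Assign the block to the corresponding RSU.

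The intervals of different blocks are disjoint, so each RSU is assigned at most $M_c/(2r)+2\le RT/4$ blocks. In the first half of the slot, it generates at least $\lfloor RT/2\rfloor\ge RT/4$ packets. Each of them serves all its assigned blocks. Hence $r$ is feasible.

Conversely, let $r\le M/4$ be feasible.

1. Some packet is generated and received within one slot, so $r>D/\tau$.
2. If $L_h\ge6rd_o$, a block stays inside a hole for longer than $2T$ and misses a whole slot. Hence $r>L_h/(6d_o)$.
3. If $4r\le M_c$, take $\lfloor M_c/(4r)\rfloor\ge M_c/(8r)$ consecutive blocks. They sweep at most $5L/4$ of road in a slot, so they meet at most three zones. Each RSU generates at most $2RT$ packets in the slot, and therefore $M_c/(8r)\le6R\tau r$. If instead $4r>M_c$, then $r>\frac14\sqrt{M_c/(R\tau)}$, because $M_c\ge1$ and $R\tau\ge1$.

Together with $r^*\le\lfloor M/4\rfloor+1$, these bounds give (5). ∎

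## References

[1] L. Wang, Y. Duan, Y. Lai, S. Mu, and X. Li, "V2I-based platooning design with delay awareness," arXiv:2012.03243, 2020.

[2] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, no. 10, 2004.

[3] R. H. Middleton and J. H. Braslavsky, "String instability in classes of linear time invariant formation control with limited communication range," *IEEE Trans. Autom. Control*, vol. 55, no. 7, 2010.

[4] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858, 2018.

[5] X. Liu, A. Goldsmith, S. S. Mahal, and J. K. Hedrick, "Effects of communication delay on string stability in vehicle platoons," in *Proc. IEEE ITSC*, 2001.

[6] A. A. Peters, R. H. Middleton, and O. Mason, "Leader tracking in homogeneous vehicle platoons with broadcast delays," *Automatica*, vol. 50, no. 1, 2014.

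[7] T. Zeng, O. Semiari, W. Saad, and M. Bennis, "Joint communication and control for wireless autonomous vehicular platoon systems," *IEEE Trans. Commun.*, vol. 67, no. 11, 2019.

[8] G. Giordano, M. Segata, F. Blanchini, and R. Lo Cigno, "The joint network/control design of platooning algorithms can enforce guaranteed safety constraints," *Ad Hoc Netw.*, 2019.

[9] P. S. Trakas, C. P. Bechlioulis, and T. Berger, "Safe platooning under input constraints with link-wise velocity string stability," arXiv:2610.39964, 2026.

[10] S. Tatikonda and S. Mitter, "Control under communication constraints," *IEEE Trans. Autom. Control*, vol. 49, no. 7, 2004.

[11] C. Kawan and J.-C. Delvenne, "Network entropy and data rates required for networked control," arXiv:1409.6037, 2014.

[12] P. Hall, "On representatives of subsets," *J. London Math. Soc.*, vol. 10, 1935.

[13] R. Fan and N. Lynch, "Gradient clock synchronization," in *Proc. ACM PODC*, 2004.

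[14] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, no. 2, 2010.

[15] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[16] A. Kiselev, F. Nazarov, and A. Volberg, "Global well-posedness for the critical 2D dissipative quasi-geostrophic equation," *Invent. Math.*, vol. 167, 2007.
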